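# Communication Lower Bounds and Algorithms for Exploiting Symmetry in Nyström Sketching

Claude

*Autonomous unpublished manuscript*

## Abstract

The Nyström approximation of a symmetric $n\times n$ matrix $A$ is built from $B=A\Omega$ and $C=\Omega^TA\Omega$, where the $n\times r$ sketch $\Omega$ is known to all $P$ processors. Al Daas et al. compute these products with about $r^2$ or about $nr/P$ words of communication per processor, and leave open what symmetry can save. We determine the saving, to leading order, in three settings. Our lower bounds cover every exact algorithm with differentiable real messages, and every balanced distribution that keeps each distinct entry of $A$ on at most two processors.

Let $k=n/P$ be an integer. If $k\ge r$, $\Omega$ is in general position and $P,r\to\infty$, the optimal cost is $r^2/4$. If $\Omega$ is Gaussian, $1\ll k\ll r$ and $P\gg(nr)^{3/4}$, the optimal cost is almost surely $nr/P$, so symmetry saves nothing. For $1\ll k\ll r\ll n$, a dense block Krylov sketch with a growing number of blocks attains $nr/(2P)$, and no sketch in general position does better. In the Gaussian range, two symmetric matrices can be sketched for the cost of one.

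## 1 Introduction

The Nyström method replaces a symmetric matrix $A\in\mathbb R^{n\times n}$ by $BC^\dagger B^T$, where $B=A\Omega$, $C=\Omega^TA\Omega$, and $\Omega\in\mathbb R^{n\times r}$ is random [8]. Al Daas, Ballard, Grigori, Hussain, Kumar, Rahman and Rouse [2] study the parallel computation of $B$ and $C$ when every processor can regenerate $\Omega$. With $k=n/P$ rows of $A$ on each processor, $B$ needs no communication. To form $C$, their *No-Redist* algorithm sums local contributions, at a cost of about $r^2$ words. Their *Redist* algorithm moves $B$ to a column distribution, at a cost of about $kr$ words. Their lower bound is zero for $P\le r$ and less than $r$ for $P\le n$.

Neither algorithm uses symmetry, and [2] lists its exploitation as future work. There are two resources to use. Half of $C$ is redundant, and most values $A_{ij}=A_{ji}$ are known to two processors from the start. The second fact allows coded messages, so a lower bound must apply beyond classical matrix multiplication.

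We find that the possible saving depends on both the number of processors and the sketch. The table shows costs up to a factor $1+o(1)$, for balanced inputs and differentiable messages (§3.1). A sketch is in *general position* if any $r$ of its rows are linearly independent.

| Sketch | Range | Cost in [2] | Optimal cost |
|---|---|---|---|
| Any in general position | $k\ge r$ and $P,r\to\infty$ | $r^2$ | $r^2/4$ |
| Gaussian (almost surely) | $1\ll k\ll r$ and $P\gg(nr)^{3/4}$ | $kr$ | $kr$ |
| Block Krylov of §6.2, $m\to\infty$ (almost surely) | $1\ll k\ll r\ll n$ | $kr$ | $kr/2$ |

In the first row, our algorithm uses $k$ more words if the diagonal of $A$ is stored only once. In the second row, the condition on $P$ follows from $k\ll r$ when $n\ge r^7$. It forces $n\gg r^3$, so that result is asymptotic and does not cover the sizes benchmarked in [2].

Our contributions are as follows.

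1. We give a coded algorithm that improves No-Redist by a factor of four, and a matching lower bound for $k\ge r$ (§4).
2. We prove that Redist is optimal to leading order for Gaussian sketches in the range above (§5). This is the main result. The proof follows how an algorithm must change when $\Omega$ is perturbed.
3. We show that this obstruction is specific to a generic sketch and a single input. A structured sketch halves the cost, and so does amortizing over two matrices (§6).

## 2 Related Work

The closest work is [2]. Al Daas et al. [3] obtain tight leading constants for the symmetric kernels SYRK, SYR2K and SYMM. Both papers count the data accessed by a prescribed set of scalar multiplications, which does not account for coded messages.

Abelson [1] introduced lower bounds for smooth real messages, and Luo and Tsitsiklis [7] developed them for algebraic problems. Ye and Abbe [14] showed that replicating the terms of a vector sum shortens the messages needed to compute it. Our algorithm in §4.2 applies their idea to the replication that symmetry supplies. Wan et al. [13] prove cut-set bounds for computing several linear combinations of replicated data. The bounds in §4.1 and §6.1 are of the cut-set type, whereas §5.1 needs a different method.

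That method uses two known tools. One is the rank bound of Barvinok [4] and Pataki [10]. The other is conditioning on a few random variables to make the rest nearly independent in pairs [9, 11], which we apply to Jacobian ranks in place of entropies. In §6, the powers of a diagonal matrix are borrowed from interference alignment [5]. The packing of two symmetric matrices into one general matrix is dual to an identity used in product-matrix codes [12].

## 3 Model and Preliminaries

Throughout, $r<n$, $P\ge2$, and $k=n/P$ is an integer. Let $\omega_i\in\mathbb R^r$ be row $i$ of $\Omega$. Let $\mathbb S^r$ be the space of symmetric $r\times r$ matrices with the trace inner product, and let $R=r(r+1)/2$ be its dimension. We write $x\odot y=xy^T+yx^T$.

### 3.1 Parallel Computation Model

An *entry* of $A$ is one of the $n(n+1)/2$ variables $A_{ij}=A_{ji}$. A distribution is *balanced* if each entry is stored by one or two processors and no processor stores more than $n(n+1)/P$ entries. This includes every even distribution of one copy of the full array, or of one triangle. All algorithms below start from a balanced distribution.

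An algorithm is a sequence of transmissions, each carrying one real number (a *word*) from one processor to another. A word is a function of the sender's entries and the words it has received. At the end, each entry of $B$ and each of the $R$ entries of $C$ is computed in the same way by some processor, its *owner*. The distribution, the owners and the functions may all depend arbitrarily on $\Omega$.

We assume that near some symmetric matrix $A^0$ the algorithm is exact and has a fixed pattern of transmissions and owners. Its functions must be differentiable at the arguments that arise from $A^0$. Every exact program of bounded length built from arithmetic operations and comparisons qualifies. Since $A^0$ may be positive definite, a promise of definiteness does not weaken the bounds.

The cost $W$ is the largest number of words that any processor sends or that any processor receives. The critical-path bandwidth cost used in [2] is at least $W$. The balance assumptions differ: [2] balances the classical multiplications and leaves the distribution free, while we balance the distribution and leave the computation free. Redist and No-Redist belong to both models.

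### 3.2 Fundamental Existing Results

The first lemma is the standard linearization argument for smooth messages; compare [1].

**Lemma 1.** *Every algorithm can be replaced by one with the same distribution, transmissions and owners whose functions are all linear.*

*Proof.* Replace each function by its differential in the run on $A^0$. By the chain rule, the result computes the differential of $A\mapsto(B,C)$, which is the same map. ∎

The second combines semialgebraic choice with $C^1$ cell decomposition [6, Chapters 6 and 7].

**Lemma 2.** *Suppose that the projection to $\mathbb R^a$ of a semialgebraic set in $\mathbb R^a\times\mathbb R^b$ has positive measure. Then the set contains the graph of a $C^1$ map defined on a nonempty open subset of $\mathbb R^a$.*

The third is a block form of the Barvinok–Pataki bound [4, 10]. We include the usual proof.

**Lemma 3.** *Let $\mathbb D\subseteq\mathbb S^r$ be the block diagonal matrices for a fixed partition into $h$ blocks. Every subspace $\mathcal K\subseteq\mathbb D$ of codimension $c$ contains a matrix with at least $r-\sqrt{2ch}$ positive eigenvalues.*

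*Proof.* Choose a positive semidefinite $Y\in I+\mathcal K$ of least rank, with block ranks $\rho_1,\dots,\rho_h$. The matrices in $\mathbb D$ whose range lies in that of $Y$ form a space of dimension $\sum_j\rho_j(\rho_j+1)/2$. If this exceeded $c$, the space would contain a nonzero $E\in\mathcal K$. Some $Y+tE$ would then be positive semidefinite of smaller rank. Hence $\sum_j\rho_j^2\le2c$, and $\operatorname{rank}Y\le\sqrt{2ch}$. The matrix $I-Y\in\mathcal K$ acts as the identity on $\ker Y$. ∎

### 3.3 Fundamental New Results

All our lower bounds begin by converting an algorithm into a family of subspaces of $\mathbb S^r$.

Fix an integer $L$ with $r\le L\le n/3$. Call a row of $A$ *local* if some processor lacks fewer than $L$ of its entries, and assign each local row to one such processor. Let $I_p$ be the rows assigned to $p$, and put $k_p=|I_p|$ and $n'=\sum_pk_p$.

A *cross pair* is a pair $\{i,j\}$ with $i\in I_p$, $j\in I_q$ and $p\ne q$. It is *shared* if both $p$ and $q$ store $A_{ij}$. By the definition of a local row, at most $Ln'$ cross pairs are not shared.

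**Lemma 4.** *We have $k_p\le3k$ and $k_p(1-L/n-2/P)\le k$ for all $p$. If $\Omega$ is in general position, every algorithm yields subspaces $\mathcal W_p\subseteq\mathbb S^r$, of dimensions $w_p$, such that*

$$\omega_i\odot\omega_j\in\mathcal W_p+\mathcal W_q\quad\text{for every shared pair with }i\in I_p,\ j\in I_q, \tag{1}$$

$$PW\ \ge\ \Big(1-\frac rL\Big)\,r\,(n-n')+\sum_pw_p-R. \tag{2}$$

*Proof.* Processor $p$ stores at least $n+1-L$ entries of each row in $I_p$, and at most $k(n+1)$ entries in all. An entry lies in at most two rows, so $k_p\le3k$. At most $k_p^2/2\le2kk_p$ entries are counted twice. Thus $k_p(n+1-L-2k)\le k(n+1)$, which gives the second bound on $k_p$.

By Lemma 1, take the algorithm to be linear, and regard words as linear forms in $A$. Let $\mathcal A_p$ be the span of the entries stored by $p$. Let $\mathcal J_p$ be the span of these entries and all words that $p$ receives.

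*Rows that are not local.* Let $O_p$ be the entries of $B$ that $p$ owns in nonlocal rows. We claim that they span at least $(1-r/L)|O_p|$ dimensions modulo $\mathcal A_p$.

Order $[n]$ at random. Call a nonlocal row $i$ *late* if $p$ lacks $A_{ij}$ for at least $r$ indices $j$ that precede or equal $i$. Since $p$ lacks at least $L$ entries of the row, this has probability at least $1-r/L$. Fix an order in which late rows contain at least this fraction of $O_p$.

Suppose that $\sum_i(A\Omega v_i)_i\in\mathcal A_p$, where the vectors $v_i\in\mathbb R^r$ are not all zero and $v_i=0$ unless $i$ is late. Take the first $i$ with $v_i\ne0$. For $j$ preceding or equal to $i$, the coefficient of $A_{ij}$ in this form is $\omega_j^Tv_i$. It must vanish for at least $r$ indices $j$, contradicting general position. So the entries of $B$ in late rows are independent modulo $\mathcal A_p$, which proves the claim.

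*Restriction.* Set every nonlocal row and column of $A$ to zero, and denote restriction by a bar. Go through the transmissions in order, deleting each word that its receiver can already compute. Processor $p$ now receives $\dim(\bar{\mathcal J}_p/\bar{\mathcal A}_p)$ words.

The surjection $\mathcal J_p/\mathcal A_p\to\bar{\mathcal J}_p/\bar{\mathcal A}_p$ sends $O_p$ to zero. Since $\sum_p|O_p|=r(n-n')$, the number $V$ of surviving words satisfies

$$V\le PW-(1-r/L)\,r\,(n-n').$$

*The subspaces.* Each surviving word is a form in its sender's entries plus a combination of earlier surviving words. The same holds for each entry of $C$ and its owner. Repeated substitution gives, on the restricted inputs,

$$C=\sum_{t=1}^{V+R}\ell_t(A)\,Z_t,\qquad Z_t\in\mathbb S^r,$$

where each $\ell_t$ is attached to one processor and involves only its entries. Let $\mathcal W_p$ be the span of the $Z_t$ attached to $p$. Then $\sum_pw_p\le V+R$, which gives (2).

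The entry of a shared pair is stored by $p$ and $q$, and hence by no other processor. Evaluating the identity at the matrix whose only nonzero entry is $A_{ij}=A_{ji}=1$ gives (1). ∎

Our algorithms use one elementary collective, which avoids divisibility assumptions.

**Lemma 5.** *Suppose each processor holds at most $w$ scalars. Each scalar has a class and a weight vector in $\mathbb R^D$, both known to all processors. The weighted sum of every class can be formed, on some processor, at total cost at most $w+D$. If every processor holds exactly $w$ scalars and there are $c$ classes of equal size, each processor ends with at most $\lceil c/P\rceil$ sums.*

*Proof.* List the scalars by class, cut the list into consecutive segments of length $w$, and send segment $p$ to processor $p$. Each class now occupies an interval of processors. Pass its running sum along that interval. At most one class crosses from $p$ to $p+1$, so this costs at most $D$. In the equal case, at most $\lceil c/P\rceil$ classes end in any segment. ∎

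On the critical path, the first step can be scheduled in $w$ rounds, and pipelined trees perform the second in $O(D+\log P)$.

In particular, if $Z\in\mathbb R^{n\times c}$ is distributed with $k$ rows per processor, then

$$\Omega^TZ\ \text{ can be formed at cost at most }\ kc+r. \tag{3}$$

Here $Z_{ij}$ has class $j$ and weight $\omega_i$. Taking $Z=B$ gives Redist.

## 4 Lower Bound and Algorithm for $P\le n/r$

### 4.1 Communication Lower Bound

When $k\ge r$, the entries shared by just two processors can move $C$ in every direction. The next lemma exhibits a basis that shows this.

**Lemma 6.** *Let $x_1,\dots,x_r,y_1,\dots,y_r$ be distinct rows of a sketch in general position. The $R$ matrices $x_a\odot y_b$ with $a+b\le r+1$ form a basis of $\mathbb S^r$.*

*Proof.* Let $Q\in\mathbb S^r$ be orthogonal to all of them. Suppose that $Qx_1=\dots=Qx_{a-1}=0$. Then $Qx_a$ is orthogonal to the $r$ rows $x_1,\dots,x_{a-1},y_1,\dots,y_{r+1-a}$, so it vanishes. By induction, $Q=0$. ∎

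**Theorem 1.** *If $k\ge r$ and $\Omega$ is in general position, every algorithm in the model of §3.1 has*

$$W\ge\frac{r^2}{4}\Big(1-\frac{19}{P}\Big).$$

*Proof.* Assume $P\ge20$, and apply Lemma 4 with $L=2r$. Put $K=\max(k,k_1,\dots,k_P)$. Then $K\le3k$ and $1-4/P\le k/K\le1$.

Let $e_{pq}$ count the shared pairs between $I_p$ and $I_q$. Pad both sets to size $K$ with blanks, and draw from each an ordered sample of size $r$ without replacement. Use the samples as the $x_a$ and $y_b$ of Lemma 6, replacing blanks by unused rows. Each of the $R$ index pairs $(a,b)$ draws a shared pair with probability $e_{pq}/K^2$. By (1),

$$w_p+w_q\ge Re_{pq}/K^2.$$

Write $\xi=n'/n$. The total number of shared pairs is at least

$$\tfrac12n'(n'-K)-Ln'\ \ge\ \tfrac12n^2\,\xi\,(\xi-7/P).$$

Summing over pairs of processors and using $R\ge r^2/2$ gives

$$\sum_pw_p\ \ge\ \frac{Pr^2}{4}\cdot\frac{k^2}{K^2}\,\xi\Big(\xi-\frac7P\Big)\ \ge\ \frac{Pr^2}{4}\Big(\xi^2-\frac{15}{P}\Big).$$

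Since $n\ge Pr$ and $R\le r^2$, inequality (2) yields

$$W\ge\frac{r^2}{4}\Big(2(1-\xi)+\xi^2-\frac{19}{P}\Big).$$

Finally, $2(1-\xi)+\xi^2=1+(1-\xi)^2\ge1$. ∎

### 4.2 Optimal Parallel Algorithm

Divide $A$ into $k\times k$ blocks $A_{pq}$, and divide $\Omega$ and $B$ into matching block rows. Processor $p$ stores block row $p$ and the diagonal block $A_{p-1,p-1}$, with indices modulo $P$. It holds $k(n+1)$ entries, and every entry lies on exactly two processors.

Let $C^{(pq)}=C^{(qp)}$ be the contribution to $C$ of the entries held by both $p$ and $q$, so that $C=\sum_{p<q}C^{(pq)}$. Arrange the $R$ entries of $C^{(pq)}$, in a fixed order, into two vectors $u_{pq}$ and $v_{pq}$ of length $\lceil R/2\rceil$.

> **Algorithm 1.** Coded reduction, as run by processor $p$.
>
> **Require:** the distribution above, and distinct numbers $\theta_1,\dots,\theta_P$.
>
> **Ensure:** $B=A\Omega$ and $C=\Omega^TA\Omega$.
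>
> 1. Compute $B_p=\sum_qA_{pq}\Omega_q$.
> 2. Compute $z_p=\sum_{q\ne p}(v_{pq}-\theta_qu_{pq})/(\theta_p-\theta_q)$.
> 3. Use Lemma 5 to form $\sum_pz_p$ and $\sum_p\theta_pz_p$. These are the two halves of $C$.

**Theorem 2.** *For every $\Omega$, Algorithm 1 computes $B$ and $C$ with $W\le\lceil r(r+1)/4\rceil+2$.*

*Proof.* A pair $\{p,q\}$ with vectors $u,v$ contributes to the two sums

$$\frac{(v-\theta_qu)-(v-\theta_pu)}{\theta_p-\theta_q}=u,\qquad\frac{\theta_p(v-\theta_qu)-\theta_q(v-\theta_pu)}{\theta_p-\theta_q}=v.$$

Only line 3 communicates. Its classes are the coordinates of $z_p$, with weights $(1,\theta_p)$, so $w=\lceil R/2\rceil$ and $D=2$. ∎

#### 4.2.1 Cost Analysis

The algorithm can start from a single copy of the $n\times n$ array. Use block rows, but place the strict upper triangle of $A_{pp}$ on processor $p+1$. Sending the diagonal of $A_{pp}$ there costs $k$ more words, which is of lower order when $k\ll r^2$.

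Some change to the block row distribution is necessary. With plain block rows and $k\ge r$, the block $A_{pp}$ is private to $p$. For a sketch in general position, the last step of Lemma 4 then gives $\mathcal W_p=\mathbb S^r$. Hence $W\ge(1-1/P)R$, and the saving is only a factor of two.

Line 2 does not require forming each $C^{(pq)}$. It suffices to accumulate two weighted sums of the products $A_{pq}\Omega_q$ from line 1, multiply them by $\Omega_p^T$, and treat the two diagonal blocks separately. This takes $O(nr+kr^2+k^2r)$ operations, compared with $knr$ multiplications in line 1.

## 5 Gaussian Sketches with Many Processors

### 5.1 Communication Lower Bound

We first bound the dimensions of subspaces that satisfy (1) for a positive measure of sketches. The idea is as follows. Choose a nearly positive definite matrix $Q$ orthogonal to the subspaces of several processors. If $w_p<k_pr$, the rows of $\Omega$ belonging to $p$ can move while $\mathcal W_p$ stays orthogonal to $Q$. Rows of different processors must remain $Q$-orthogonal as they move, and $\mathbb R^r$ has little room for this. The difficulty is that each $\mathcal W_p$ may depend on all of $\Omega$, so we must first make the movements independent.

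**Lemma 7.** *Let $g\ge2$ and $K\ge1$ be integers with $r\ge2g^3K$ and $P\ge32g^{10}(Kr)^3$. Fix disjoint sets $I_1,\dots,I_P\subseteq[n]$ of sizes $k_p\le K$, integers $w_p\ge0$, and a graph $H$ on $[P]$ with at most $P^2/g^3$ non-edges.*

*Suppose that for every $\Omega$ in a set of positive measure there are subspaces $\mathcal W_p\subseteq\mathbb S^r$ with $\dim\mathcal W_p\le w_p$ and*

$$\omega_i\odot\omega_j\in\mathcal W_p+\mathcal W_q\quad\text{whenever }pq\in H,\ i\in I_p,\ j\in I_q.$$

*Then $\sum_pw_p\ge r\sum_pk_p-5PKr/g$.*

*Proof.* Put $\delta_p=k_pr-w_p$. We must show that $\sum_p\delta_p\le5PKr/g$. If $\delta_p<0$, replace $I_p$ by $\emptyset$ and $w_p$ by $0$. This preserves the hypothesis and increases the sum, so we may assume $0\le\delta_p\le Kr$ and $w_p\le Kr$.

**Step 1: a differentiable family.** The hypothesis is a semialgebraic condition on $\Omega$ and on spanning matrices $Z_{p,1},\dots,Z_{p,w_p}$ of each $\mathcal W_p$. By Lemma 2, we may take these matrices to be $C^1$ functions of $\Omega$ on an open set $\mathcal U$.

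Put $s=2g^3K$, and split $[r]$ into blocks of sizes between $s$ and $2s-1$. Let $\mathbb D$ be the corresponding block diagonal subspace of $\mathbb S^r$. There are at most $r/s$ blocks, and $\dim\mathbb D\le rs$.

Write $\Omega_p$ for the rows indexed by $I_p$. Let $\pi_p(\Omega)$ consist of $\Omega_p$ together with the orthogonal projections of $Z_{p,1}(\Omega),\dots,Z_{p,w_p}(\Omega)$ onto $\mathbb D$. It has at most

$$d:=2Kr^2s=4g^3(Kr)^2$$

coordinates. For $Q\in\mathbb D$, the value $\pi_p(\Omega)$ determines whether $Q\perp\mathcal W_p(\Omega)$. By the hypothesis,

$$pq\in H\ \text{ and }\ Q\perp\mathcal W_p(\Omega)+\mathcal W_q(\Omega)\quad\Longrightarrow\quad\Omega_pQ\Omega_q^T=0. \tag{4}$$

Shrink $\mathcal U$ so that the differentials of every subcollection of the coordinates of $\pi_1,\dots,\pi_P$ have constant rank. This is possible because there are finitely many subcollections and each rank attains its maximum on an open set. For $T\subseteq[P]$, let $E_T$ be the span of the differentials of the coordinates of $(\pi_p)_{p\in T}$, and let $\rho(T)=\dim E_T$.

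**Step 2: making a few processors independent.** Put $\tau=g^3d$, and note that $\tau+g\le P/2$. Order the processors at random, and independently choose $t$ uniformly from $\{0,\dots,\tau-1\}$. Let $T$ be the first $t$ processors and $S$ the next $g$. For distinct $p,q\in S$, the integer

$$\mu_{pq}=\rho(T\cup\{p\})+\rho(T\cup\{q\})-\rho(T)-\rho(T\cup\{p,q\})$$

is nonnegative. Let $f(t)$ be the mean of $\rho$ over sets of size $t$, and put $\Delta_t=f(t+1)-f(t)\in[0,d]$. For any two positions in $S$,

$$\mathbb E\,\mu_{pq}=\frac1\tau\sum_{t=0}^{\tau-1}(\Delta_t-\Delta_{t+1})\le\frac d\tau=\frac1{g^3}.$$

Call $(T,S)$ *good* if every pair in $S$ is an edge of $H$ and has $\mu_{pq}=0$. By a union bound,

$$\Pr[(T,S)\text{ is not good}]\le\frac{\binom g2}{g^3}+\frac{\binom g2}{\binom P2}\cdot\frac{P^2}{g^3}\le\frac2g. \tag{5}$$

Next we bound the freedom that the rows of $S$ lose when $(\pi_p)_{p\in T}$ is fixed. Let $X_S$ be the span of the differentials of the entries of $(\Omega_p)_{p\in S}$, and put $\lambda=\dim(X_S\cap E_T)$. This number is constant on $\mathcal U$.

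Given $T$, the remaining processors contain $\lfloor(P-t)/g\rfloor\ge P/(2g)$ disjoint sets of size $g$, each of which can be taken uniformly distributed. Their spaces $X_S$ involve disjoint coordinates. Their values of $\lambda$ therefore sum to at most $\rho(T)\le\tau d$, and

$$\mathbb E\,\lambda\le\frac{2g\tau d}{P}=\frac{32g^{10}(Kr)^4}{P}\le Kr. \tag{6}$$

We will show that every good choice satisfies

$$\sum_{p\in S}\delta_p\le\lambda+2Kr. \tag{7}$$

The left side is always at most $gKr$, and its expectation is $\frac gP\sum_p\delta_p$. So (5), (6) and (7) give $\frac gP\sum_p\delta_p\le5Kr$, as required.

**Step 3: fixing a nearly definite matrix.** Fix a good choice. Let $\mathcal M\subseteq\mathcal U$ be a nonempty level set of $(\pi_p)_{p\in T}$. By the constant rank theorem, it is a manifold whose tangent space is the annihilator of $E_T$. Define

$$\mathcal K(\Omega)=\{Q\in\mathbb D:\ Q\perp\mathcal W_p(\Omega)\text{ for all }p\in S\}.$$

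Replace $\mathcal M$ by an open subset on which $\mathcal K(\Omega)$ has constant codimension $c$ in $\mathbb D$. We have $c\le\sum_{p\in S}w_p\le gKr$. The pairs $(\Omega,Q)$ with $Q\in\mathcal K(\Omega)$ form a submanifold of $\mathcal M\times\mathbb D$ of codimension $c$.

Consider its open subset where $Q$ has at least $r-r/g$ positive eigenvalues. This subset is nonempty by Lemma 3, because $\sqrt{2cr/s}\le r/g$. Choose in it a point $(\Omega^0,Q)$ at which the projection to $\mathbb D$ has maximal rank. That rank is locally constant and at most $\dim\mathbb D$.

The fiber through this point therefore gives a submanifold $\mathcal Z\subseteq\mathcal M$ through $\Omega^0$, of codimension at most $c$, such that the same matrix $Q$ lies in $\mathcal K(\Omega)$ for every $\Omega\in\mathcal Z$.

**Step 4: combining two sketches.** Let $p,q\in S$ be distinct. On $\mathcal M$, the maps $\pi_p$, $\pi_q$ and $(\pi_p,\pi_q)$ have constant ranks. Since $\mu_{pq}=0$, the third rank is the sum of the first two. Near $\Omega^0$, the images of $\pi_p$ and $\pi_q$ are manifolds, and $(\pi_p,\pi_q)$ is a submersion into their product.

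A submersion is an open map. Hence for any $\Omega',\Omega''\in\mathcal Z$ close enough to $\Omega^0$, there is $\Omega\in\mathcal M$ with

$$\pi_p(\Omega)=\pi_p(\Omega'),\qquad\pi_q(\Omega)=\pi_q(\Omega'').$$

Then $Q$ is orthogonal to both $\mathcal W_p(\Omega)$ and $\mathcal W_q(\Omega)$, and (4) gives

$$\Omega'_p\,Q\,(\Omega''_q)^T=0. \tag{8}$$

Shrink $\mathcal Z$ so that (8) holds for all pairs in $S$ and all $\Omega',\Omega''\in\mathcal Z$.

**Step 5: counting dimensions.** Let $U_p\subseteq\mathbb R^r$ be the span of all rows of $\Omega_p$ as $\Omega$ ranges over $\mathcal Z$. By (8), the spaces $U_p$ with $p\in S$ are mutually $Q$-orthogonal.

Let $U_+$ be the span of the eigenvectors of $Q$ with positive eigenvalues. It has codimension at most $r/g$, and $Q$ defines an inner product on it. The spaces $U_p\cap U_+$ are therefore linearly independent, and

$$\sum_{p\in S}\dim U_p\le r+g\cdot\frac rg=2r.$$

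Thus the map $\Omega\mapsto(\Omega_p)_{p\in S}$ sends $\mathcal Z$ into a linear space of dimension $\sum_{p\in S}k_p\dim U_p\le2Kr$.

On $\mathcal M$, this map has rank $r\sum_{p\in S}k_p-\lambda$. Restricting to $\mathcal Z$ lowers the rank by at most $c\le\sum_{p\in S}w_p$. Hence $\sum_{p\in S}\delta_p-\lambda\le2Kr$, which is (7). ∎

**Theorem 3.** *Let $g\ge2$ be an integer, and suppose that*

$$6g^3\max\{n/r,\ (nr)^{3/4}\}\le P\le n.$$

*Let $\Omega$ be Gaussian, or have any density on $\mathbb R^{n\times r}$. With probability one, every algorithm in the model of §3.1 has*

$$W\ge\Big(1-\frac{17}{g}\Big)\frac{nr}{P}.$$

*Proof.* Put $K=3k$ and $L=gr$. The assumption gives $r\ge6g^3k$ and $P\ge1296g^{12}(kr)^3$. So the numerical hypotheses of Lemma 7 hold, as do $L\le n/3$ and $Ln\le P^2/g^3$.

There are finitely many choices of the sets $I_p$, the graph $H$ and dimensions $w_p\le R$ allowed in Lemma 7. For each choice that violates its conclusion, the sketches admitting such subspaces form a null set. Exclude these null sets, and exclude the sketches not in general position.

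For any remaining $\Omega$ and any algorithm, apply Lemma 4. Join $p$ and $q$ in $H$ if all cross pairs between $I_p$ and $I_q$ are shared. There are at most $Ln$ non-edges, so $\sum_pw_p\ge rn'-15nr/g$. By (2) and $R\le nr/g$,

$$PW\ge\Big(1-\frac1g\Big)r(n-n')+rn'-\frac{16nr}{g}\ge\Big(1-\frac{17}g\Big)nr.\qquad∎$$

### 5.2 Parallel Algorithm

By (3), Redist costs at most $kr+r$, which matches Theorem 3 as $k,g\to\infty$. Coding still gives a second-order saving, and the saving becomes substantial as $k$ approaches $r/2$.

**Theorem 4.** *For every $\Omega$ and $k\le r/2$, there is an algorithm with $W\le k(r-k)+2r+2$ that starts from one copy of the array $A$.*

*Proof.* Use the distribution of §4.2.1. Apply Algorithm 1 to the first $2k$ columns of $\Omega$, which gives the leading $2k\times2k$ block of $C$. This costs at most $k^2+\lceil k/2\rceil+2+k$. Compute the rest of $B$ locally, and obtain the last $r-2k$ columns of $C$ from (3) at cost $k(r-2k)+r$. By symmetry, these two parts contain every entry of $C$. ∎

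## 6 Structured Sketches and Multiple Inputs

We now show that the conclusion of Theorem 3 fails if the sketch is only assumed to be in general position, or if the cost is averaged over two inputs.

### 6.1 Communication Lower Bound

**Theorem 5.** *For every $\Omega$ in general position, every algorithm in the model of §3.1 has*

$$W\ge\frac{kr}{2}\Big(1-8\sqrt{\frac kr}-\frac{6r}{n}\Big).$$

*Proof.* We may assume $k\le r$ and $n\ge6r$. Apply Lemma 4 with $L=2r$, and put $K=3k$. We claim that

$$\sum_pw_p\ge n'\Big(\frac{r-1}{2}-\sqrt{Kr}-\frac K2\Big)-2r^2. \tag{9}$$

This is trivial if $n'<r$. Otherwise, select each processor independently with probability $\alpha=r/n'$. The number $N$ of local rows assigned to selected processors has mean $r$ and variance at most $Kr$.

Keep $\min(N,r)$ of these rows. The corresponding $\omega_i$ are linearly independent, so their products $\omega_i\odot\omega_j$ with $i<j$ are independent too. There are at least $\binom r2-r|N-r|$ such products.

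In expectation, at most $Kr/2$ of the pairs lie within one processor, and at most $\alpha^2Ln'$ are unshared cross pairs. By (1), all other products lie in the sum of the selected spaces. Therefore

$$\alpha\sum_pw_p\ge\binom r2-r\sqrt{Kr}-\frac{Kr}{2}-\alpha^2Ln',$$

which is (9). The bracket in (9) is at least $\frac r2(1-8\sqrt{k/r})$. Substituting in (2) and using $R\le r^2$ completes the proof. ∎

### 6.2 Optimal Parallel Algorithm for a Block Krylov Sketch

Let $m\le\sqrt r$ be an even divisor of $r$. Let $G\in\mathbb R^{n\times r/m}$ be Gaussian, and let $\Theta$ be an independent diagonal matrix with independent entries uniform on $[-1,1]$. Define

$$\Omega=[\,G,\ \Theta G,\ \dots,\ \Theta^{m-1}G\,].$$

**Theorem 6.** *This sketch is almost surely dense and in general position. From a block row distribution of $A$, the matrices $B$ and $C$ can be computed with*

$$W\le kr\Big(\frac12+\frac2m\Big)\Big(1+\frac rn\Big)+3r.$$

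*Proof.* The entries of $\Omega$ are almost surely nonzero. Each $r\times r$ minor is a polynomial in $G$ and $\Theta$. To see that it is not the zero polynomial, let the relevant rows of $G$ be the coordinate vectors, each used $m$ times. The minor becomes a product of Vandermonde determinants, up to sign.

Write $B_b=A\Theta^bG$ and $C_{a,b}=G^T\Theta^aB_b=C_{b,a}^T$. The blocks of $C$ are those with $0\le a,b<m$. Each processor forms its rows of $B$ and of

$$Z=\big[\,B_0,\ B_{m-1},\ (\Theta B_b+2B_{b+1})_{b=0,2,\dots,m-2}\,\big].$$

This matrix has $c=r/2+2r/m$ columns. Form $\Omega^TZ$ by (3). It contains $C_{a,0}$, $C_{a,m-1}$, and $C_{a+1,b}+2C_{a,b+1}$ for even $b$.

We recover $C$ one block antidiagonal at a time. Fix $0\le\sigma\le2m-2$, and put $Y_b=C_{\sigma-b,b}$ for

$$b_0=\max(0,\sigma-m+1)\le b\le b_1=\min(\sigma,m-1).$$

For $b_0\le b<b_1$, we know $Y_b+2Y_{b+1}$ when $b$ is even. By transposition, we know $2Y_b+Y_{b+1}$ when $\sigma-b$ is odd.

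- If $\sigma$ is odd, then $b_0$ is even and $b_1$ is odd. The unknowns split into consecutive pairs, and each pair satisfies two independent equations.
- If $\sigma$ is even, every two consecutive unknowns are linked by one equation. One end of the chain is known, because $b_0=0$ or $b_1=m-1$.

In both cases, the $(u,v)$ entries of the blocks of $C$ are linear combinations of the $(u,v)$ and $(v,u)$ entries of the blocks of $\Omega^TZ$. Apply Lemma 5 again, with classes $\{u,v\}$, $D=m^2\le r$ and $w=r\lceil c/P\rceil$. The total cost is at most $kc+rc/P+3r$. ∎

### 6.3 Two Matrices for the Cost of One

**Theorem 7.** *Let $k\le r$, let $\Omega$ be arbitrary, and let two symmetric matrices $A,A'$ be distributed by the same block rows. The products $A\Omega$, $A'\Omega$, $\Omega^TA\Omega$ and $\Omega^TA'\Omega$ can all be computed at cost $kr+O(r\sqrt k+r^2/P)$.*

*Proof.* The first two products are local. Choose $\Theta=\operatorname{diag}(\theta_1,\dots,\theta_n)$ with distinct entries, and define

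$$M_{ii}=\frac{A_{ii}}2,\qquad M_{ij}=\frac{A'_{ij}-\theta_jA_{ij}}{\theta_i-\theta_j}\quad(i\ne j).$$

Each processor knows its rows of $M$. The identities in the proof of Theorem 2 give

$$A=M+M^T,\qquad A'=\Theta M+M^T\Theta+E,$$

where $E=\operatorname{diag}(A'_{ii}-\theta_iA_{ii})$.

Apply Lemma 5 to the entries of $M\Omega$, with columns as classes and weights $(\omega_i,\theta_i\omega_i)$. This forms both $\Omega^TM\Omega$ and $\Omega^T\Theta M\Omega$ at cost $kr+2r$.

To form $\Omega^TE\Omega$, split its $R$ entries into $h=\lceil r/\sqrt k\rceil$ groups of size at most $\lceil R/h\rceil$, and use one copy of each $E_{ii}$ per group. Lemma 5 costs $kh+\lceil R/h\rceil=O(r\sqrt k)$.

Each processor now holds $O(r\sqrt k+r^2/P)$ of the resulting numbers. A last application of Lemma 5, with $D=1$, adds them into the outputs. ∎

For $1\ll k\ll r\ll n$, this cost is $(1+o(1))kr$. A lower bound that doubles when a second input is added therefore cannot exceed $(\frac12+o(1))kr$ for one input. In particular, cut-set rank bounds cannot prove Theorem 3.

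## 7 Conclusion

For balanced inputs and differentiable messages, symmetry improves No-Redist by an asymptotic factor of exactly four when $k\ge r$ and the sketch is in general position. When $1\ll k\ll r$ and $P\gg(nr)^{3/4}$, it does not improve the leading term of Redist for a Gaussian sketch. Changing the sketch gains a factor of two, which is the limit for sketches in general position.

We have not determined the leading constant when $k/r$ tends to a value in $(0,1)$. Theorems 2 and 4 suggest the answer $\kappa(r-\kappa)$, with $\kappa=\min(k,r/2)$, for Gaussian sketches and large $P$. We also do not know whether the condition $P\gg(nr)^{3/4}$ can be replaced by $n\gg r$. Our analysis assumes exact arithmetic. It does not address the rounding errors of the coded algorithms or the approximation quality of the block Krylov sketch.
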